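\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Bt}{B^{\natural}}
\newcommand{\Pit}{\Pi^{\natural}}
\newcommand{\pit}{\pi^{\natural}}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf Long Cycles and Sharp Thresholds for Plug-in\\ Shuffled Regression in Slowly Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider shuffled regression, $Y=\Pit X\Bt+\sigma W$, with $n$ rows, $p$ covariates, and Gaussian design and noise. A plug-in estimator substitutes a matrix $\widehat B$ for $\Bt$ and recovers $\Pit$ by linear assignment. Zhang and Li predict the phase transition of such estimators from the law of a single score difference $\Xi$. We show that no rule of this kind can be correct for all of them: two instances with the same law of $\Xi$ can have critical values of $\log n$ that differ by an arbitrarily large factor.

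\medskip
\noindent We find the true threshold when $\widehat B$ is deterministic, the dimensions are of order $\log n$, and a spectral regularity condition holds. It is an infimum of log-determinant rates over all cycle lengths. The main step is a lower bound showing that augmenting cycles of each fixed length appear as soon as the first moment allows. The formula extends to the one-step estimator $\widehat B=X^\top Y$, at any fixed noise level, when $\Bt$ repeats a fixed block and $\Pit$ has few transpositions.

\medskip
\noindent For such permutations, with $\Bt=I_p$, no noise, and $1\ll p=n^{o(1)}$, we obtain the sharp number of unpermuted rows that the one-step estimator needs. It is $2\sqrt{n\log n}$ when $p/\log n$ has a limit of at least $8$. For smaller limits it is strictly larger and is set by cycles longer than swaps. For $p=o(\log n)$ it is $\sqrt{2np}\,n^{1/p}$, and the responsible cycles have length of order $n^{1/p}$.
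\end{abstract}

\section{Introduction}

The shuffled regression model is
\begin{equation}\label{eq:model}
Y=\Pit X\Bt+\sigma W .
\end{equation}
Here $X\in\R^{n\times p}$ and $W\in\R^{n\times m}$ have independent standard normal entries, $\Bt\in\R^{p\times m}$ is the signal, and $\Pit$ is an unknown deterministic permutation matrix. It moves $h$ rows and fixes the other $r=n-h$. We study the \emph{plug-in estimators}
\begin{equation}\label{eq:est}
\widehat\Pi=\argmax_{\Pi}\ \langle \Pi,\,Y\widehat B^\top X^\top\rangle ,
\end{equation}
where the maximum is over permutation matrices. The choice $\widehat B=\Bt$ is the oracle estimator. The choice $\widehat B=X^\top Y$ is the one-step estimator of \citet{ZL20}.

\citet{ZL23} analyze both through message passing. Let $\Xi$ be the score of a correct pair minus the score of an incorrect pair in the same row. Treating the scores as independent, they are led to a branching random walk and place the transition at
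\begin{equation}\label{eq:brw}
\inf_{\theta>0}\ \theta^{-1}\log\big(n\,\E e^{-\theta\Xi}\big)=0 .
\end{equation}
They approximate this equation by $2\log n\cdot\mathrm{Var}\,\Xi=(\E\Xi)^2$. They also predict that the one-step estimator tolerates $h\approx n$ when $p/n\to0$. We ask how far these conclusions can be pushed. Can a finer use of the law of $\Xi$ give the exact threshold? How close to $n$ can $h$ be?

\subsection{Related work}

The oracle problem is a geometric planted matching problem. Its exact recovery threshold was found by \citet{DCK19} and \citet{KNW22}; see also \citet{WWXY22}, \citet{SO24} and \citet{WYFM26}. We take from this line of work the reduction to augmenting cycles and the Fourier computation of their moment generating functions. In the Gaussian oracle model, the obstruction to exact recovery is a swap of two rows. Long cycles are known to govern \emph{almost} exact recovery when the edge weights are independent \citep{SSZ20,DWXY23}.

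For the one-step estimator, \citet{ZL20} give sufficient conditions that include $h\le c_0n$ for a constant $c_0$. \citet{LWX24} find sharp information-theoretic thresholds for one response, \citet{GWX26} study detection, and \citet{NSX26} give an algorithm for an unknown orthogonal signal. These works do not locate the transition of \eqref{eq:est} with $\widehat B\ne\Bt$.

The success of \eqref{eq:est} is a form of cyclical monotonicity, a connection used by \citet{SS22}. A classical example of \citet{A70} shows that a planar rotation can pass the monotonicity test on all short cycles and fail it on long ones. Our results determine when a random sample contains such a cycle.

\subsection{Our contributions}

For deterministic $\widehat B$ in logarithmic dimension, under the regularity condition of Section~\ref{sec:rate}, Theorem~\ref{thm:cycle} gives the threshold for augmenting cycles of every fixed length and the threshold for exact recovery. Theorem~\ref{thm:xi} then shows that the law of $\Xi$ does not determine the critical $\log n$ within any constant factor.

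For the one-step estimator we assume that $\Pit$ has at most $\sqrt n$ transpositions. Theorem~\ref{thm:onestep} gives its threshold in logarithmic dimension for block signals and any fixed noise level. Theorem~\ref{thm:identity} gives the maximum number of permuted rows for the noiseless identity signal throughout $1\ll p=n^{o(1)}$, and identifies a change of mechanism at $p=8\log n$.

All lower bounds concern the estimators \eqref{eq:est}. They are not information-theoretic, and we do not treat $p$ proportional to $n$.

\subsection{Notations}

Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $D(\cdot\|\cdot)$ for relative entropy. The estimator \emph{succeeds} if $\Pit$ is the unique maximizer in \eqref{eq:est}. It \emph{fails} if $\Pit$ is not a maximizer.

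\section{Permutation Recovery as a Problem about Cycles}

\subsection{Cycle weights}

Row $l$ of \eqref{eq:model} reads $y_l=B^{\natural\top}x_{\pit(l)}+\sigma w_l$. Put $d=p+m$ and
\[
z_{\pit(l)}=\binom{x_{\pit(l)}}{w_l},\qquad F=\binom{\Bt}{\sigma I_m},\qquad P=\binom{I_p}{0},\qquad A=F\widehat B^\top P^\top .
\]
The $z_i$ are independent standard normal vectors in $\R^d$. When $\sigma=0$ we drop the last $m$ coordinates and take $d=p$. Pairing $x_j$ with the response generated by $x_i$ earns the score $z_i^\top Az_j$. In particular, $\Xi=z_1^\top A(z_1-z_2)$ for deterministic $\widehat B$.

For $k\ge2$ and $u=(u_1,\dots,u_k)\in(\R^d)^k$, define the weight
\[
S_A(u)=\sum_{j=1}^k u_j^\top A(u_j-u_{j+1}),\qquad u_{k+1}=u_1 .
\]
A \emph{$k$-cycle} is an ordered tuple of $k$ distinct sample points $z_i$. By the cycle decomposition of a permutation, the estimator succeeds if all cycles have positive weight. It fails if some cycle is \emph{augmenting}, that is, has negative weight.

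If $M$ and $K$ are the symmetric and antisymmetric parts of $A$, then
\begin{equation}\label{eq:split}
S_A(u)=\frac12\sum_j(u_{j+1}-u_j)^\top M(u_{j+1}-u_j)-\sum_ju_j^\top Ku_{j+1}.
\end{equation}
Write $S_A(u)=u^\top\cH_ku$ with $\cH_k$ real symmetric. The matrix $\cH_k$ commutes with the cyclic shift. The discrete Fourier transform turns it into the direct sum of the blocks
\[
H_\omega=\tfrac12\big[(1-\omega)A+(1-\bar\omega)A^\top\big],\qquad \omega^k=1 .
\]
It follows that
\begin{equation}\label{eq:lip}
|S_A(u)-S_{A'}(u)|\le2\|A-A'\|\,|u|^2 .
\end{equation}
For standard normal $u$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\PP\big(S_A(u)\le\delta|u|^2\big)\le\prod_{\omega^k=1}\det\big(I+\theta(H_\omega-\delta I)\big)^{-1/2}
\end{equation}
for every $\theta\ge0$ that makes these matrices positive definite.

\subsection{The rate of a cycle}\label{sec:rate}

Call a sequence of $d\times d$ matrices $A$, with $d\to\infty$, \emph{regular} if
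\begin{itemize}
\item $\|A\|$ is bounded and $\liminf d^{-1}\tr A>0$;
\item for every root of unity $\omega$, the empirical spectral law of $H_\omega$ converges weakly to a law $\nu_\omega$, and $\lambda_{\min}(H_\omega)\to\min\supp\nu_\omega$.
\end{itemize}
For example, $A_0\otimes I_L$ is regular as $L\to\infty$ for every fixed $A_0$ with positive trace. By Weyl's inequality the ordered eigenvalues of $H_\omega$ are $\|A\|$-Lipschitz in $\omega$. Hence $\nu_\omega$ extends continuously to the unit circle, and both convergences are uniform in $\omega$.

For a compactly supported law $\nu$, call $\theta\ge0$ \emph{admissible} if $1+\theta\lambda>0$ on $\supp\nu$, and put
\[
\mathcal J(\nu)=\sup_{\theta\text{ admissible}}\ \frac12\int\log(1+\theta\lambda)\,d\nu(\lambda).
\]
Let $\nu^{(k)}$ be the average of $\nu_\omega$ over $\omega^k=1$, and let $\nu^{(\infty)}$ be its average over the circle. Each of these laws has mean $\lim d^{-1}\tr A>0$. Define
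\begin{equation}\label{eq:J}
J_k=\mathcal J(\nu^{(k)})\quad(2\le k\le\infty),\qquad J=\inf_{2\le k<\infty}J_k .
\end{equation}
These rates may be infinite. They do not change if $A$ is multiplied by a positive constant.

\begin{lemma}\label{lem:dual}
If $\nu$ is compactly supported with positive mean, then
\[
\mathcal J(\nu)=\inf\Big\{\frac12\int(f-1-\log f)\,d\nu:\ f:\R\to(0,\infty)\text{ continuous},\ \int\lambda f\,d\nu<0\Big\}.
\]
Consequently $J\le J_\infty$.
\end{lemma}

\begin{proof}
From $\log x\le x-1$ we get $\log(1+\theta\lambda)\le f-1-\log f+\theta\lambda f$. Integrating proves ``$\le$''.

For the converse let $\lambda_0=\min\supp\nu$. If $\lambda_0\ge0$, both sides are infinite. Otherwise the function $g(\theta)=\int\lambda(1+\theta\lambda)^{-1}d\nu$ decreases on $[0,1/|\lambda_0|)$ from $g(0)>0$. Fix $\eta>0$. Take $\theta$ to be a zero of $g$ if there is one, and close to $1/|\lambda_0|$ if there is none. In both cases we can arrange
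\[
g(\theta)\ge0,\qquad (1/|\lambda_0|-\theta)\,g(\theta)\le\eta .
\]
Let $t=g(\theta)/|\lambda_0|+\eta$. Choose a continuous $\chi\ge0$ with $\int\chi\,d\nu=1$, supported so close to $\lambda_0$ that $t\int\lambda\chi\,d\nu<-g(\theta)$. Put $f=(1+\theta\lambda)^{-1}+t\chi$ on $[\lambda_0,\infty)$, and extend it by a constant to the left. Then $\int\lambda f\,d\nu<0$. Moreover $\int(f-1)\,d\nu=t-\theta g(\theta)\le2\eta$, and $-\log f\le\log(1+\theta\lambda)$ on $\supp\nu$. This proves ``$\ge$''.

Finally, $\nu^{(k)}\to\nu^{(\infty)}$ weakly, with supports in a common compact set. A function $f$ that is feasible for $\nu^{(\infty)}$ is therefore feasible for all large $k$, and its cost converges. So $\limsup_kJ_k\le J_\infty$.
\end{proof}

\subsection{Finding a cycle in the sample}

A first-moment bound can be loose because some part of a configuration is too rare to appear. The next lemma shows that cyclic symmetry excludes this. It combines Shearer's entropy argument \citep{CGFS86} with the truncated second moment used in covering lemmas of information theory \citep{EK11}.

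\begin{lemma}\label{lem:plant}
Fix $k\ge2$ and $\eta\in(0,1)$, and let $N\to\infty$. Let $Q^0$ be the standard normal law on $(\R^d)^k$. Let $Q=\mathcal N(0,\Sigma)$ be nondegenerate and invariant under the cyclic shift. Assume
\[
\|\Sigma-I\|_F=o(\log N),\qquad D(Q\|Q^0)\le(1-\eta)k\log N,\qquad Q(\mathcal G)\to1 .
\]
Then whp a sample of $N$ independent standard normal vectors contains a $k$-cycle in $\mathcal G$.
\end{lemma}

\begin{proof}
For $T\subseteq[k]$, let $\ell_T$ be the log-likelihood ratio of the marginals of $Q$ and $Q^0$ on $T$. Write $\ell=\ell_{[k]}$. The chain rule gives $D(Q\|Q^0)=\sum_jD_j$, where $D_j$ is the conditional relative entropy of $u_j$ given $u_1,\dots,u_{j-1}$. Since $Q^0$ is a product law, convexity gives $\E_Q\ell_T\le\sum_{j\in T}D_j$. Averaging over the $k$ shifts of $T$ yields
\[
\E_Q\ell_T\le\frac{|T|}{k}D(Q\|Q^0)\le(1-\eta)|T|\log N .
\]
Also $\mathrm{Var}_Q\,\ell_T=\frac12\|\Sigma_T-I\|_F^2=o(\log^2N)$, where $\Sigma_T$ is the principal submatrix on $T$. We may thus shrink $\mathcal G$, keeping $Q(\mathcal G)\to1$, so that $e^{\ell_T}\le N^{(1-\eta/2)|T|}$ on $\mathcal G$ for every $T$.

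Take $k$ disjoint groups of $N'=\lfloor N/k\rfloor$ sample points. Let $Z$ be the average of $e^\ell1_{\mathcal G}$ over the tuples whose $j$th point lies in the $j$th group. Then $\E Z=Q(\mathcal G)\to1$. Two tuples that agree exactly on $T$ contribute $\E\psi_T^2$ to the second moment, where $\psi_T=\E_{Q^0}[e^\ell1_{\mathcal G}\mid u_T]$. We have $\psi_T\le e^{\ell_T}$, and $\psi_T=0$ unless $e^{\ell_T}\le N^{(1-\eta/2)|T|}$. Hence $\E\psi_T^2\le N^{(1-\eta/2)|T|}$. Such pairs make up at most a fraction $N'^{-|T|}$ of all pairs, so
\[
\E Z^2\le\big(1+N^{1-\eta/2}/N'\big)^k\to1 .
\]
Therefore $\PP(Z>0)\ge(\E Z)^2/\E Z^2\to1$.
\end{proof}

\section{The Phase Transition Point for a Given Plug-in Matrix}

\subsection{The threshold}

\begin{theorem}\label{thm:cycle}
Let $A$ be deterministic and regular, and let $(\log n)/d\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item[(i)] Fix $k\ge2$. If $\gamma<J_k$, then whp all $k$-cycles have positive weight. If $\gamma>J_k$, then whp some $k$-cycle is augmenting.
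\item[(ii)] The estimator succeeds whp if $\gamma<J$, and fails whp if $\gamma>J$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove both directions with a margin, for use in Section~\ref{sec:nonoracle}. The margins depend only on $\gamma$, $k$ and the limit laws.

\emph{Stage I: positive weights.} Suppose $\gamma<J_k$. Choose an admissible $\theta$ for $\nu^{(k)}$ whose value exceeds $\gamma$. For small $\delta>0$ and large $n$, regularity and \eqref{eq:chernoff} give
\begin{equation}\label{eq:U}
\PP\big(S_A(u)\le\delta|u|^2\big)\le n^{-(1+\delta)k}.
\end{equation}
Now suppose $\gamma<J$. Then $\gamma<J_\infty$ by Lemma~\ref{lem:dual}, so we can choose such a $\theta$ for $\nu^{(\infty)}$. By uniform convergence in $\omega$ and convergence of Riemann sums, this $\theta$ gives \eqref{eq:U} for all $k\ge k_0$ and $n\ge n_0$ with a single $\delta$. We treat the finitely many $k<k_0$ separately. Thus one $\delta$ gives \eqref{eq:U} for all $k\ge2$. There are at most $n^k$ cycles of length $k$, so a union bound proves both positive statements.

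\emph{Stage II: an augmenting cycle.} Suppose $\gamma>J_k$. By Lemma~\ref{lem:dual}, choose $f$ feasible for $\nu^{(k)}$ with cost below $\gamma$. Let $Q=\mathcal N(0,f(\cH_k))$. This law is shift invariant, $\|f(\cH_k)-I\|_F=O(\sqrt d)$, and
\[
\frac{D(Q\|Q^0)}{kd}\to\frac12\int(f-1-\log f)\,d\nu^{(k)}<\gamma .
\]
Under $Q$, both $S_A(u)$ and $|u|^2$ have variance $O(d)$. Divided by $kd$, they converge in probability to $\int\lambda f\,d\nu^{(k)}<0$ and to $\int f\,d\nu^{(k)}$. By Lemma~\ref{lem:plant} there is $\delta>0$ such that, for any $N=n^{1-o(1)}$, whp
\begin{equation}\label{eq:L}
z_1,\dots,z_N\text{ contain a $k$-cycle }u\text{ with }S_A(u)<-\delta|u|^2 .
\end{equation}
If $\gamma>J$, this applies to some finite $k$.
\end{proof}

\begin{example}[Oracle case]\label{ex:oracle}\upshape
Let $\widehat B=\Bt=B_0\otimes I_L$ with $B_0\ne0$ and $\sigma>0$ fixed. Let $\lambda_i$ be the singular values of $\Bt$, and put $s=|1-\omega|/2$. Then
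\[
\det(I+\theta H_\omega)=\prod_i\big[1+s^2\lambda_i^2(2\theta-\theta^2\sigma^2)\big].
\]
The admissible value $\theta=\sigma^{-2}$ maximizes every factor. We have $\log(1+s^2x)\ge s^2\log(1+x)$, and $s^2$ averages to $1/2$ over $\omega^k=1$. Hence
\[
dJ=dJ_2=\frac14\sum_i\log(1+\lambda_i^2/\sigma^2).
\]
This is the known threshold of \citet{DCK19}.
\end{example}

\subsection{The law of $\Xi$ does not determine the threshold}

The next result rules out every criterion that uses only $n$, $m$, $p$ and the law of $\Xi$. This includes \eqref{eq:brw} evaluated without approximation.

\begin{theorem}\label{thm:xi}
For every $R>1$ there are two families of instances, with common dimensions $m=p\to\infty$, that have the following properties. The first uses the oracle estimator. The second is noiseless and uses a deterministic diagonal $\widehat B$. At each $p$ the two laws of $\Xi$ are identical. Whenever $(\log n)/p$ converges to a point of $[1/2,R]$, whp the first estimator succeeds and the second fails.
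\end{theorem}

\begin{proof}
Let $q=(1+\sqrt2)^2$ and $\alpha^\pm(\mu)=\sqrt{2\mu^2+2\sigma^2\mu}\pm\mu$. Near $\theta=0$, the function $(\E e^{-\theta\Xi})^{-2}$ is a product over coordinates. In the oracle case, by Proposition~1 of \citet{ZL23}, a singular value $\sqrt\mu$ contributes
\[
1+2\theta\mu-\theta^2(\mu^2+2\sigma^2\mu)=\big(1+\theta\alpha^+(\mu)\big)\big(1-\theta\alpha^-(\mu)\big).
\]
In the noiseless case with $\Bt=I$, a diagonal entry $c$ of $\widehat B$ contributes
\[
1+2\theta c-\theta^2c^2=\big(1+(\sqrt2+1)c\,\theta\big)\big(1-(\sqrt2-1)c\,\theta\big).
\]
We shall pair the same linear factors in two ways.

Fix $T\ge3$. Put $\mu_1=1$ and define $\mu_2,\dots,\mu_T$ by $\alpha^+_{j+1}=q\alpha^-_j$, where $\alpha_j^\pm=\alpha^\pm(\mu_j)$. The ratio $\rho_j=q\alpha_j^-/\alpha_j^+$ is a continuous, strictly increasing function of $\sigma^2/\mu_j$. It equals $1$ at zero and tends to $q$ at infinity. The product
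\[
\rho_1\cdots\rho_T=q\alpha_T^-/\alpha_1^+
\]
is continuous in $\sigma$ and equals $1$ at $\sigma=0$. As $\sigma\to\infty$, the bounds $\sigma\sqrt{2\mu_j}\le\alpha_j^+\le q^T\alpha_1^+=O(\sigma)$ keep each $\mu_j$ bounded, so the product tends to $q^T$. We can therefore fix $\sigma>0$ for which it equals $q^2$. Then $\alpha_T^-=q\alpha_1^+$, and $\alpha_j^+\le q^2\alpha_1^+$ for all $j$.

Let $p=TL$. The first instance has this $\sigma$ and $\Bt=\diag(\sqrt{\mu_j})\otimes I_L$. The second has no noise, $\Bt=I_p$, and $\widehat B=\diag(c_j)\otimes I_L$, where
\[
c_1=-(\sqrt2+1)\alpha_1^+,\qquad c_j=(\sqrt2-1)\alpha_j^+\quad(2\le j\le T).
\]
The entry $c_1$ contributes $(1+\theta\alpha_1^+)(1-\theta\alpha_T^-)$. For $j\ge2$, the entry $c_j$ contributes $(1+\theta\alpha_j^+)(1-\theta\alpha_{j-1}^-)$. The two moment generating functions thus agree near zero, and the laws of $\Xi$ are equal. In both instances $\tr A=\E\Xi>0$, so both are regular.

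At least half of the $\rho_j$ are at most $q^{4/T}$. For these $j$, the ratio $\mu_j/\sigma^2$ tends to infinity uniformly as $T\to\infty$. By Example~\ref{ex:oracle}, the first instance has $dJ>Rp$ once $T$ is large.

In the second instance $d=p$ and $H_{-1}=2\widehat B$. Admissibility for $k=2$ forces $2\theta<1/|c_1|$, while $c_j\le q|c_1|$ for all $j$. Hence $J_2\le\frac14\log(1+q)<\frac12$. Theorem~\ref{thm:cycle} completes the proof.
\end{proof}

\section{The Non-Oracle Case}\label{sec:nonoracle}

We now take $\widehat B=X^\top Y$, so that
\[
A=FF^\top\Gamma P^\top,\qquad \Gamma=\sum_{l=1}^nz_{\pit(l)}x_l^\top,\qquad \E\Gamma=rP .
\]
Throughout this section and Appendix~\ref{app:main}, \emph{$\Pit$ has at most $\sqrt n$ cycles of length two}.

\begin{theorem}\label{thm:onestep}
Let $\Bt=B_0\otimes I_L$, with $B_0\ne0$ and $\sigma\ge0$ fixed. Assume $(\log n)/d\to\gamma\in(0,\infty)$ and $r/\sqrt{nL}\to\varrho\in(0,\infty)$. Let $G$ be a $d\times p$ standard normal matrix. Then
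\[
A^G=FF^\top\big(\varrho P+G/\sqrt L\big)P^\top
\]
is almost surely regular, with deterministic rates $J_k$. With these rates, both conclusions of Theorem~\ref{thm:cycle} hold for the one-step estimator.
\end{theorem}

To isolate the effect of $h$, we turn to the noiseless identity signal, one of the settings simulated by \citet{ZL23}. Let $\zeta$ have the semicircle law on $[-2,2]$, and write $s_l=\sin(\pi l/k)$. For $b>0$ define
\begin{equation}\label{eq:Jb}
J_k(b)=\sup_{\theta\text{ admissible}}\frac1{2k}\sum_{l=1}^{k-1}\E\log\big(1+\theta s_l(bs_l+\zeta)\big),\qquad J(b)=\inf_{k\ge2}J_k(b).
\end{equation}
Put $b_*(\gamma)=\sup\{b:J(b)<\gamma\}$, which lies in $(0,\infty)$ by Lemma~\ref{lem:Jb}.

\begin{theorem}\label{thm:identity}
Let $\sigma=0$, $\Bt=I_p$, $p\to\infty$ and $p=n^{o(1)}$. Define
\[
r_*=\begin{cases}
2\sqrt{n\log n}&\text{if }(\log n)/p\to0,\\[2pt]
b_*(\gamma)\sqrt{np/2}&\text{if }(\log n)/p\to\gamma\in(0,\infty),\\[2pt]
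\sqrt{2np}\;n^{1/p}&\text{if }(\log n)/p\to\infty .
\end{cases}
\]
The one-step estimator succeeds whp if $\liminf r/r_*>1$, and fails whp if $\limsup r/r_*<1$. Moreover:
\begin{enumerate}
\item[(a)] If $0<\gamma\le1/8$, then $b_*(\gamma)=\sqrt{8\gamma}$, so $r_*\sim2\sqrt{n\log n}$.
\item[(b)] If $1/8<\gamma<\infty$, then $b_*(\gamma)>\sqrt{8\gamma}$. When $r/\sqrt{np/2}$ converges to a point of $[\sqrt{8\gamma},b_*(\gamma))$, whp the estimator fails although every $2$-cycle has positive weight.
\item[(c)] If $p=o(\log n)$ and $r/r_*\to c\in(0,1)$, then whp the shortest augmenting cycle has length between $(\pi c-o(1))n^{1/p}$ and $(2\pi+o(1))n^{1/p}$.
\end{enumerate}
\end{theorem}

\subsection{Proof outline}

The complete proofs are in Appendix~\ref{app:main}. They have three parts.

\begin{itemize}
\item \textbf{Gaussian coupling.} The matrix $\tG=\Gamma-rP$ is close to $\sqrt n\,G$.
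\item \textbf{Removing the dependence.} The matrix $A$ is built from the points on which it is tested. For short cycles we leave out the terms involved, and for long cycles we round $\tG$. For the lower bound we search in a subsample that has little effect on $\tG$.
\item \textbf{Cycles of growing length.} When $p=o(\log n)$, Lemma~\ref{lem:plant} no longer suffices. The last sum in \eqref{eq:split} is a signed area. We construct a cycle that winds once around a circle of radius $\sqrt p$, in the plane where $K$ is largest. The area outweighs the squared step lengths once $\|K\|/\|M\|$ exceeds $n^{-1/p}$.
\end{itemize}

\subsection{Comparison with the predicted threshold}

The moment formulas in Theorem~2 of \citet{ZL23} were derived for proportional dimensions. Evaluated formally in the setting of Theorem~\ref{thm:identity} with $r=n^{1/2+o(1)}$, they give $\E\Xi\sim rp$ and $\mathrm{Var}\,\Xi\sim2np^2+3r^2p$. The Gaussian approximation then predicts a transition at
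\[
r^2=\frac{4n\log n}{1-6(\log n)/p},
\]
and no recovery for $p<6\log n$. Theorem~\ref{thm:identity} confirms this prediction for $\log n\ll p=n^{o(1)}$. In logarithmic dimension the picture is different. The true threshold has no correction factor down to $p=8\log n$, and no singularity at $p=6\log n$. In fact $n^{1/2+o(1)}$ unpermuted rows suffice however slowly $p$ grows.

\section{Conclusion}

Under spectral regularity in logarithmic dimension, the phase transition of a plug-in estimator is determined by the whole family $H_\omega$, which the law of $\Xi$ does not capture. Swaps give the threshold for the oracle estimator. For the one-step estimator with a noiseless identity signal and few transpositions, they cease to do so below $p=8\log n$. We have not identified the minimizing cycle length in \eqref{eq:Jb} for $b>1$. Matrices with outlying negative eigenvalues also remain to be treated.

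\begin{thebibliography}{99}\small

\bibitem[Asplund(1970)]{A70} E.~Asplund. A monotone convergence theorem for sequences of nonlinear mappings. \emph{Proc. Sympos. Pure Math.} 18, Part 1, 1970.

\bibitem[Chung et~al.(1986)]{CGFS86} F.~Chung, R.~Graham, P.~Frankl, J.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43, 1986.

\bibitem[Dai et~al.(2019)]{DCK19} O.~Dai, D.~Cullina, N.~Kiyavash. Database alignment with Gaussian features. \emph{AISTATS}, 2019.

\bibitem[Ding et~al.(2023)]{DWXY23} J.~Ding, Y.~Wu, J.~Xu, D.~Yang. The planted matching problem: sharp threshold and infinite-order phase transition. \emph{Probab. Theory Related Fields} 187, 2023.

\bibitem[El~Gamal and Kim(2011)]{EK11} A.~El~Gamal, Y.-H.~Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem[Gong et~al.(2026)]{GWX26} S.~Gong, Y.~Wu, J.~Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.

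\bibitem[Kunisky and Niles-Weed(2022)]{KNW22} D.~Kunisky, J.~Niles-Weed. Strong recovery of geometric planted matchings. \emph{SODA}, 2022.

\bibitem[Lufkin et~al.(2024)]{LWX24} L.~Lufkin, Y.~Wu, J.~Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.

\bibitem[Male(2012)]{M12} C.~Male. The norm of polynomials in large random and deterministic matrices. \emph{Probab. Theory Related Fields} 154, 2012.

\bibitem[Niu et~al.(2026)]{NSX26} X.~Niu, T.~Schramm, J.~Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

\bibitem[Pollard(2002)]{P02} D.~Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.

\bibitem[Schultz(2005)]{S05} H.~Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields} 131, 2005.

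\bibitem[Schwengber and Oliveira(2024)]{SO24} L.~R.~Schwengber, R.~I.~Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469.

\bibitem[Semerjian et~al.(2020)]{SSZ20} G.~Semerjian, G.~Sicuro, L.~Zdeborov\'a. Recovery thresholds in the sparse planted matching problem. \emph{Phys. Rev. E} 102, 2020.

\bibitem[Slawski and Sen(2022)]{SS22} M.~Slawski, B.~Sen. Permuted and unlinked monotone regression in $\R^d$: an approach based on mixture modeling and optimal transport. arXiv:2201.03528.

\bibitem[Wang et~al.(2022)]{WWXY22} H.~Wang, Y.~Wu, J.~Xu, I.~Yolou. Random graph matching in geometric models: the case of complete graphs. \emph{COLT}, 2022.

\bibitem[Wee et~al.(2026)]{WYFM26} T.~Wee, K.~Yang, Z.~Fan, C.~Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

\bibitem[Zhang and Li(2020)]{ZL20} H.~Zhang, P.~Li. Optimal estimator for unlabeled linear regression. \emph{ICML}, 2020. Extended version: arXiv:2310.01326.

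\bibitem[Zhang and Li(2023)]{ZL23} H.~Zhang, P.~Li. The phase transition phenomenon of shuffled regression. arXiv:2310.20438.

\end{thebibliography}

\appendix

\section{Proofs for the Non-Oracle Case}\label{app:main}

\subsection{Notations}

In this appendix $d\to\infty$ and $d=n^{o(1)}$. Write $\tG=\sum_lT_l$, where $T_l$ is $z_{\pit(l)}x_l^\top$ minus its mean. We have $\E\|T_l\|_F^2\le2d^2$, and each $T_l$ is independent of all but at most two other terms. Hence
\begin{equation}\label{eq:var}
\E\Big\|\sum_{l\in\mathcal L}T_l\Big\|_F^2\le6|\mathcal L|d^2\qquad\text{for every }\mathcal L\subseteq[n].
\end{equation}
Let $N=\lfloor n/d^3\rfloor$. Obtain $\tG'$ from $\tG$ by deleting the at most $2N$ terms that involve $z_1,\dots,z_N$. Then $\tG'$ is independent of these points, and \eqref{eq:var} gives
\begin{equation}\label{eq:leave}
\|\tG-\tG'\|_F=o_{\PP}(\sqrt n).
\end{equation}

\subsection{Main computation}

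\begin{proof}[Proof of Theorem~\ref{thm:onestep}]
We prove the conclusions for
\[
\widehat A=FF^\top\big(\varrho_nP+\tG/\sqrt{nL}\big)P^\top ,
\]
where $\varrho_n\to\varrho$ is any deterministic sequence and $r\le n^{2/3}$ is arbitrary. The theorem is the case $\varrho_n=r/\sqrt{nL}$.

Split $G$ into $L\times L$ blocks, and split each block into its symmetric and antisymmetric parts. This puts $H_\omega(A^G)$ in the form of Fact~\ref{fact:strong}. Almost surely $\|A^G\|$ is bounded and $L^{-1}\tr A^G\to\varrho\|B_0\|_F^2>0$. So $A^G$ is almost surely regular, with deterministic limits.

Let $A'$ be $\widehat A$ with $\tG'$ in place of $\tG$. By Lemma~\ref{lem:couple} and \eqref{eq:leave}, both $\widehat A$ and $A'$ are within $o_\PP(1)$ of $A^G$ in operator norm. Every subsequence therefore has a further subsequence along which both are almost surely regular with the same limits. It suffices to argue along such a subsequence.

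If $\gamma<J$, Stage~I in the proof of Theorem~\ref{thm:cycle} shows that whp the value of $\widehat A$ satisfies \eqref{eq:U} for all $k$. If $\gamma<J_k$, it does so for that $k$. Lemma~\ref{lem:decouple} gives the positive statements. If $\gamma>J_k$, condition on $A'$ and apply \eqref{eq:L} to it. By \eqref{eq:lip}, whp the resulting cycle is augmenting for $\widehat A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Here $d=p$ and $A=rI+\tG$. In all three regimes $r_*=n^{1/2+o(1)}$. If $r>n^{2/3}$, then \eqref{eq:var} gives $\|\tG\|/r=o_\PP(n^{-1/7})$. Lemma~\ref{lem:uniform} with $\kappa=n^{-1/7}$ then proves success.

Assume now $r\le n^{2/3}$. By \eqref{eq:split}, adding a positive multiple of $I$ to $A$ increases every cycle weight. It therefore suffices to study
\[
A_c=cI+\tG/r_*
\]
for fixed $c>0$. We show that whp all its cycle weights are positive if $c>1$, and some weight is negative if $c<1$. Let $A_c'=cI+\tG'/r_*$. By Lemma~\ref{lem:couple} and \eqref{eq:leave}, both $A_c$ and $A_c'$ are within $o_\PP(1)$ of $cI+\sqrt n\,G/r_*$ in Frobenius norm.

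\medskip\noindent\textbf{Case $(\log n)/p\to\gamma$.}
Up to a positive factor and an error $o_\PP(1)$, the matrix $A_c$ is $bI+\sqrt{2/p}\,G$ with $b=cb_*(\gamma)$. By Fact~\ref{fact:strong}, $\nu_\omega$ is the law of $2s(bs+\zeta)$, where $s=|1-\omega|/2$. The rates are thus given by \eqref{eq:Jb}. By Lemma~\ref{lem:Jb}, $J(b)>\gamma$ if $c>1$ and $J(b)<\gamma$ if $c<1$. The proof of Theorem~\ref{thm:onestep} now gives the threshold. Parts (a) and (b) follow from Lemma~\ref{lem:Jb} and from Theorem~\ref{thm:onestep} with $k=2$.

\medskip\noindent\textbf{Case $(\log n)/p\to0$.}
Put $\tau^2=p/(4\log n)\to\infty$, so that $\sqrt n\,G/r_*=\tau G/\sqrt p$. Whp both $A=A_c$ and $A=A_c'$ satisfy
\[
\tr A\sim cp,\qquad\|A\|=O(\tau),\qquad\|A\|_F^2\sim\tau^2p,\qquad\tr A^2=o(\tau^2p).
\]
We have $2\|H_\omega\|_F^2=|1-\omega|^2\|A\|_F^2+\mathrm{Re}[(1-\omega)^2]\tr A^2$. Hence, uniformly in $k\ge2$,
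\[
\tr\cH_k\sim ckp,\qquad\|\cH_k\|_F^2\sim k\tau^2p,\qquad\|\cH_k\|=O(\tau).
\]

Let $c>1$, and take $\theta=\tau^{-2}$ in \eqref{eq:chernoff}. Since $\theta\|\cH_k\|\to0$, a second-order expansion gives
\[
\tfrac12\log\det\big(I+\theta(\cH_k-\delta I)\big)=\big(2(c-\delta)-1+o(1)\big)k\log n
\]
uniformly in $k$. So \eqref{eq:U} holds for small $\delta$, and Lemma~\ref{lem:decouple} applies.

Let $c<1$, and fix $c'\in(c,1)$. Condition on $A_c'$, form its matrix $\cH_2$, and put $Q=\mathcal N(0,\Sigma)$ with $\Sigma=I-c'\tau^{-2}\cH_2$. Then $\|\Sigma-I\|\to0$ and
\[
D(Q\|Q^0)\sim\tfrac14\|\Sigma-I\|_F^2\sim2c'^2\log n .
\]
Under $Q$, the weight $S_{A_c'}(u)$ has mean $(2(c-c')+o(1))p$ and variance $O(\tau^2p)=o(p^2)$. Also $|u|^2/p\to2$ in probability. Lemma~\ref{lem:plant} gives \eqref{eq:L} for $A_c'$, and \eqref{eq:lip} transfers the augmenting cycle to $A_c$.

\medskip\noindent\textbf{Case $(\log n)/p\to\infty$.}
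By Fact~\ref{fact:strong}, both $\|(G+G^\top)/2\|$ and $\|(G-G^\top)/2\|$ are $(1+o_\PP(1))\sqrt{2p}$. So the symmetric and antisymmetric parts of $A_c$ satisfy
\[
\|M-cI\|=o_\PP(1),\qquad\|K\|=(1+o_\PP(1))\,n^{-1/p}.
\]
Let $c>1$, and fix $c'\in(1,c)$. Apply Lemma~\ref{lem:uniform} to $A_c/\lambda_{\min}(M)$ with $\kappa=n^{-1/p}/c'$ and $1+\eta<c'$. Whp all weights are positive.

Let $c<1$, and let $K'$ be the antisymmetric part of $A_c'$. Choose orthonormal $e_1,e_2$, depending only on $K'$, with $e_1^\top K'e_2=\|K'\|$. By \eqref{eq:leave}, $\|K-K'\|=o_\PP(n^{-1/p})$. Also $N^{1/p}\sim n^{1/p}$. Conditionally on $K'$, Lemma~\ref{lem:loop} gives whp a cycle of length $(2\pi+o(1))n^{1/p}$ with
\[
S_{A_c}(u)\le2\pi p\,n^{-1/p}\big(c-1+o(1)\big)<0 .
\]
This argument is unchanged if $c$ is replaced by a sequence converging to $c$, which proves the upper bound in (c). For the lower bound, use the first assertion of Lemma~\ref{lem:uniform} with $\kappa=(1/c+o(1))n^{-1/p}$.
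\end{proof}

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:couple}
If $r\le n^{2/3}$, then $\tG$ can be coupled with a $d\times p$ standard normal matrix $G$ so that whp $\|\tG-\sqrt n\,G\|_F\le n^{0.49}$.
\end{lemma}

\begin{proof}
View $T_l$ as attached to the edge $l\to\pit(l)$. Delete the terms in cycles of $\pit$ of length one or two. Cut every cycle longer than $v=\lceil n^{0.05}\rceil$ into arcs of at most $v$ edges, deleting at most $2n/v$ further terms in total. The number of deleted terms is $t\le n^{0.96}$ for large $n$. By \eqref{eq:var}, their sum has Frobenius norm $O_\PP(dn^{0.48})$.

Each remaining term, viewed as a vector, has identity covariance. Two adjacent terms $T_l$ and $T_{\pit(l)}$ are uncorrelated, because $\pit(\pit(l))\ne l$ and so $x_l$ enters their product only once. The remaining sum thus has covariance $(n-t)I$.

The sums over distinct arcs and uncut cycles are independent. By Minkowski's inequality, their third absolute moments total $O(nv^2d^3)=n^{1.1+o(1)}$. Fact~\ref{fact:yur} with $\delta=n^{0.4}$ couples the remaining sum to $\sqrt{n-t}\,G$, with error at most $3n^{0.4}$ whp. Finally, $(\sqrt n-\sqrt{n-t})\|G\|_F=O_\PP(dn^{0.46})$.
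\end{proof}

The next lemma uses a leave-out argument of the kind employed by \citet{ZL20,ZL23}.

\begin{lemma}\label{lem:decouple}
Let $\widehat A=A_0+\Phi(\tG)/\sqrt n$, where $A_0$ is deterministic and $\Phi$ is a deterministic linear map with $\|\Phi(\cdot)\|\le C\|\cdot\|$ for a constant $C$. Fix $\delta>0$ and a set $\mathcal K$ of lengths. Suppose that whp the value of $\widehat A$ satisfies \eqref{eq:U} for all $k\in\mathcal K$, with $u$ drawn independently of the sample. Then whp every cycle of the sample with length in $\mathcal K$ has $S_{\widehat A}>0$.
\end{lemma}

\begin{proof}
Call a matrix $A'$ \emph{good} if $\PP(S_{A'}(u)\le\frac\delta2|u|^2)\le n^{-(1+\delta)k}$ for all $k\in\mathcal K$. Suppose that $\widehat A$ satisfies \eqref{eq:U} and $\|A'-\widehat A\|\le\delta/4$. By \eqref{eq:lip}, $A'$ is good, and $S_{\widehat A}(u)\le0$ implies $S_{A'}(u)\le\frac\delta2|u|^2$. We also use the event $\max_l\|T_l\|\le n^{0.1}$, which holds whp.

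For a given cycle of length $k\le n^{1/4}$, form $A'$ by deleting the at most $2k$ terms that involve its points. On the event above, $\|A'-\widehat A\|\le2Cn^{-0.15}$. The matrix $A'$ is independent of the cycle. So the probability that $A'$ is good and $S_{A'}(u)\le\frac\delta2|u|^2$ is at most $n^{-(1+\delta)k}$. The sum over all such cycles is $o(1)$.

For $k>n^{1/4}$, form $A'$ by rounding the entries of $\tG$ to integers. Then $\|A'-\widehat A\|\le Cd/\sqrt n$. On the event above, $A'$ lies in a deterministic set of at most $(3n^{1.1})^{d^2}=\exp(n^{o(1)})$ matrices. A union bound over its good members and over all long cycles gives
\[
\exp(n^{o(1)})\sum_{k>n^{1/4}}n^{-\delta k}=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Jb}
The function $J(b)$ is positive, finite, strictly increasing and unbounded. For $b\le1$ it equals $b^2/8$. For $b>1$,
\[
J(b)\le J_\infty(b)<b^2/8<J_2(b),
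\]
and $J_\infty$ is continuous on $(1,\infty)$.
\end{lemma}

\begin{proof}
The standard semicircle integrals give $\E(1+t^2+t\zeta)^{-1}=\min(1,t^{-2})$ and
\[
\Psi(t):=\E\log(1+t^2+t\zeta)=\begin{cases}t^2/2,&0\le t\le1,\\ 2\log t+1/(2t^2),&t\ge1.\end{cases}
\]
The function $\Psi$ is increasing, and $\Psi(t)<t^2/2$ for $t>1$. Let $\Lambda_k(\theta,b)$ be the objective in \eqref{eq:Jb}. It is concave in $\theta$, and every $\theta\in[0,b)$ is admissible. As $\theta\uparrow b$,
\[
\Lambda_k\to\frac1{2k}\sum_l\Psi(bs_l),\qquad
\partial_\theta\Lambda_k\to\frac1{2kb}\sum_l\big(1-\min(1,(bs_l)^{-2})\big)\ge0 .
\]
For $b\le1$ the derivative vanishes. Since $k^{-1}\sum_ls_l^2=1/2$, this gives $J_k(b)=b^2/8$ for every $k$.

Let $b>1$. The same limits hold for $k=\infty$, with integrals in place of sums. In that case the value $s=1/b$ shows that the admissible set is exactly $[0,b)$. Hence
\[
J_\infty(b)=\frac12\int_0^1\Psi(b\sin\pi x)\,dx<\frac{b^2}8 .
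\]
Lemma~\ref{lem:dual} gives $J(b)\le J_\infty(b)$. For $b\ge2$ we have $J_2(b)=\infty$. For $1<b<2$, letting $\theta\uparrow1/(2-b)$ gives $4J_2(b)\ge\frac12-\log(2-b)$. This exceeds $b^2/2$, because the difference vanishes at $b=1$ and has derivative $(b-1)^2/(2-b)$.

The identity $k^{-1}\sum_ls_l^2=1/2$ forces $s_l\ge1/2$ for at least $k/3$ indices. So $J(b)\ge\Psi(b/2)/6$, which is positive and unbounded.

For strict monotonicity, note that $\Lambda_k(\theta,b)\le\theta b/4$. Only $\theta\ge\theta_0=2J(b)/b$ therefore matters in the supremum. For such $\theta$ and $b'>b$, the inequality $\log(1+s^2x)\ge s^2\log(1+x)$ gives
\[
\Lambda_k(\theta,b')-\Lambda_k(\theta,b)\ge\frac14\log\Big(1+\frac{\theta_0(b'-b)}{1+\theta_0(b+2)}\Big).
\]
The right side is positive and does not depend on $k$.
\end{proof}

In the last two lemmas the sample lies in $\R^p$, and $M$ and $K$ are the symmetric and antisymmetric parts of $A$.

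\begin{lemma}\label{lem:uniform}
Let $\mathcal A_\kappa$ be the set of matrices $A$ with $M\succeq I$ and $\|K\|\le\kappa$. If $\sin(\pi/k)>\kappa$, every $k$-cycle has positive weight for every $A\in\mathcal A_\kappa$. If $\kappa\to0$ and $n((1+\eta)\kappa)^p\to0$ for some fixed $\eta>0$, then whp every cycle has positive weight for every $A\in\mathcal A_\kappa$.
\end{lemma}

\begin{proof}
For $\omega=e^{2\pi il/k}$ we have $H_\omega=2s_l^2M-i\sin(2\pi l/k)K\succeq2s_l(s_l-\kappa)I$. Let $\hat u_l$ be the unitary Fourier coefficients of $u$. For all $A\in\mathcal A_\kappa$,
\[
S_A(u)\ge\widetilde S(u):=\sum_{l=1}^{k-1}2s_l(s_l-\kappa)|\hat u_l|^2 .
\]
This proves the first assertion, which covers all $k\le1/\kappa$.

Let $k>1/\kappa$ and $\delta\in(0,1)$, and put $t_l=2s_l/\kappa$. The Chernoff bound with $\theta=2(1-\delta)/\kappa^2$ gives
\[
\PP(\widetilde S\le0)\le\prod_{l=1}^{k-1}\big[\delta+(1-\delta)(t_l-1)^2\big]^{-p/2}.
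\]
The bracket is at least $(1-\delta)^3t_l^2$ if $t_l\ge1/\delta$, and at least $\delta^3t_l^2$ otherwise. Since $s_l\ge2\min(l,k-l)/k$, the second case occurs for at most $k\kappa/(2\delta)$ indices. The identity $\prod_{l=1}^{k-1}2s_l=k$ gives $\prod_lt_l=k\kappa^{1-k}\ge\kappa^{-k}$. Therefore
\[
\PP(\widetilde S\le0)\le\big[\kappa\,(1-\delta)^{-3/2}\,\delta^{-3\kappa/(4\delta)}\big]^{pk}\le((1+\eta)\kappa)^{pk},
\]
if we choose $\delta$ small and then take $\kappa$ small. A union bound over all cycles finishes the proof.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $p\to\infty$ and $\varepsilon=N^{-1/p}\to0$. Fix orthonormal $e_1,e_2\in\R^p$. Whp, $N$ independent standard normal points contain a cycle $u$ of length $k=\lceil2\pi/\varepsilon\rceil$ such that, simultaneously for all $A$,
\[
S_A(u)\le2\pi p\Big[(1+o(1))\,\varepsilon\|M\|-e_1^\top Ke_2+o(1)\|K\|\Big].
\]
\end{lemma}

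\begin{proof}
\emph{Step I: independent wedges.} We can couple the sample so that whp it contains a Poisson process whose intensity is $N/2$ times the normal density. Write a point as $(R\cos\phi)e_1+(R\sin\phi)e_2+x'$ with $x'\perp e_1,e_2$. Its transverse coordinate is $y=(R-\sqrt p,\,x')\in\R^{p-1}$. For $1\le j\le k$, let the $j$th wedge be
\[
2\pi j/k\le\phi<2\pi(j+1/p)/k\pmod{2\pi}.
\]
The transverse coordinates in different wedges form independent Poisson processes. Put $\delta=k^{-1/8}$. On the ball $|y|\le\delta\sqrt p$, each has intensity at least
\[
\iota=\frac N{kp}\,(2\pi)^{-p/2}e^{-(1+\delta)^2p/2}.
\]
Thin these processes inside the ball and replace them by independent ones outside it. This produces independent homogeneous Poisson processes $\mathcal P_1,\dots,\mathcal P_k$ of intensity $\iota$ on $\R^{p-1}$. Every point of $\mathcal P_j$ inside the ball comes from a sample point in the $j$th wedge.

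\emph{Step II: the walk.} Put $\beta=k^{-1/2}$ and $y_0=0$. Let $y_j$ be the point of $\mathcal P_j$ nearest to $(1-\beta)y_{j-1}$. The offsets $\xi_j=y_j-(1-\beta)y_{j-1}$ are i.i.d.\ and symmetric. If $V$ is the volume of the unit ball in $\R^{p-1}$, then $\iota V|\xi_j|^{p-1}$ is a standard exponential variable. Stirling's formula gives $V^{1/(p-1)}\sim\sqrt{2\pi e/p}$. Since $N/k\asymp\varepsilon^{-(p-1)}$, we have $\iota^{1/(p-1)}\sim1/(\varepsilon\sqrt{2\pi e})$. Hence
\[
\E|\xi_j|^2\sim p\varepsilon^2,\qquad\E|\xi_j|^4\sim p^2\varepsilon^4,\qquad\E|y_j|^2\le\beta^{-1}\E|\xi_1|^2=O(pk^{-3/2}).
\]
By the inequalities of Markov and Chebyshev, whp
\[
\sum_j|y_j|^2\le\delta^2p,\qquad|y_k-y_1|^2\le pk^{-5/4},\qquad\sum_j|\xi_j|^2=(2\pi+o(1))p\varepsilon .
\]
The first bound shows that each $y_j$ comes from a sample point $u_j$. It also gives $\beta^2\sum_j|y_j|^2=o(p\varepsilon)$. Thus the squared transverse steps, including the closing step, sum to $(2\pi+o(1))p\varepsilon$. Moreover
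\[
|u_{j+1}-u_j|^2=|y_{j+1}-y_j|^2+2R_jR_{j+1}\big(1-\cos(\phi_{j+1}-\phi_j)\big),
\]
and the last term is at most $(1+o(1))p\varepsilon^2$, uniformly in $j$. Consequently
\begin{equation}\label{eq:energy}
\sum_j|u_{j+1}-u_j|^2\le(4\pi+o(1))p\varepsilon,\qquad\sum_j|u_{j+1}-u_j|=O(\sqrt p),
\end{equation}
where the second bound follows from the first by Cauchy--Schwarz.

\emph{Step III: the area.} Let $c_j=\sqrt p\,(\cos(2\pi j/k)e_1+\sin(2\pi j/k)e_2)$ and $v_j=u_j-c_j$. Then $\max_j|v_j|=o(\sqrt p)$. Antisymmetry of $K$ and summation by parts give
\[
\sum_ju_j^\top Ku_{j+1}-\sum_jc_j^\top Kc_{j+1}
=\sum_jv_j^\top K(u_{j+1}-u_j)-\sum_j(c_j-c_{j-1})^\top Kv_j .
\]
By \eqref{eq:energy}, the right side is $o(p)\|K\|$. Also $\sum_jc_j^\top Kc_{j+1}=pk\sin(2\pi/k)\,e_1^\top Ke_2$. Substituting these estimates and \eqref{eq:energy} into \eqref{eq:split} proves the lemma.
\end{proof}

\section{Useful Facts}

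\begin{fact}[\citealp{S05}; for matrix coefficients see also \citealp{M12}]\label{fact:strong}
Let $G_1,\dots,G_t$ be independent $L\times L$ real standard normal matrices. Let $a_0,a_j,a_j'$ be fixed Hermitian matrices of a common size. As $L\to\infty$, almost surely the empirical spectral law of
\[
a_0\otimes I_L+\sum_{j=1}^t\Big[a_j\otimes\frac{G_j+G_j^\top}{\sqrt{2L}}+a_j'\otimes\frac{i(G_j-G_j^\top)}{\sqrt{2L}}\Big]
\]
converges to a deterministic compactly supported law, and the extreme eigenvalues converge to the ends of its support. The limit is obtained by replacing the $2t$ random factors with free standard semicircular elements. For scalar coefficients it is the law of $a_0+\big(\sum_j(a_j^2+a_j'^2)\big)^{1/2}\zeta$.
\end{fact}

\begin{fact}[Yurinskii's coupling; \citealp{P02}, Chapter~10]\label{fact:yur}
Let $\xi_1,\dots,\xi_t$ be independent centered vectors in $\R^D$ with finite third moments, and let $\delta>0$. Put $\beta=D\delta^{-3}\sum_j\E|\xi_j|^3$. On an enlarged probability space there is a centered normal vector $Z$, with the covariance of $\sum_j\xi_j$, such that
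\[
\PP\Big(\Big|\sum_j\xi_j-Z\Big|>3\delta\Big)\le C_0\,\beta\Big(1+\frac{|\log\beta|}{D}\Big),
\]
where $C_0$ is a universal constant.
\end{fact}

\end{document}
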